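\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\ent}{\mathrm{ent}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\eps}{\varepsilon}

\title{Few Flat Directions + Heat Kernels = Sharp Constant for Log-Sobolev}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lee and Vempala showed that an isotropic logconcave density in $\R^n$ whose support has diameter $D$ has log-Sobolev constant $\Omega(1/D)$. A recent theorem of OpenAI gives the constant of every logconcave density up to a universal factor. We determine it up to a factor $1+o(1)$ for every isotropic logconcave density for which it is $o(1/\log^2 n)$. In this range, exponentials of linear functions are asymptotically extremal for the log-Sobolev inequality, and halfspaces are asymptotically extremal for the log-Cheeger constant. As a consequence, the two constants are at least $(1-o(1))/(2D)$ and $(1-o(1))/\sqrt D$, and neither leading coefficient can be improved. For convex bodies we also find the exact dependence on $D/n$. In particular, every isotropic convex body has log-Sobolev constant at least $(e-o(1))/n$, with asymptotic equality for the simplex. The proof splits a near-extremizer into heat kernels, and bounds the cost of the split by counting the directions in which the density is flat.
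\end{abstract}

\section{Introduction}

Which functions come closest to equality in the log-Sobolev inequality of a logconcave density, and which sets come closest in the corresponding isoperimetric inequality? Our goal is to answer these questions accurately enough to read off the leading constants. We start with the definitions.

\begin{defn}
Let $p$ and $q=f^2p$ be probability densities on $\R^n$. The relative entropy and the relative Fisher information are
\[
H(q|p)=\int f^2\log f^2\,dp,\qquad I(q|p)=4\int|\nabla f|^2\,dp=\E_q\Big|\nabla\log\frac qp\Big|^2 .
\]
The \emph{log-Sobolev constant} $\rho_p$ is the largest $\rho$ such that $2\rho H(q|p)\le I(q|p)$ for all locally Lipschitz $f$. We call $\nabla\log(q/p)$ the \emph{score} of $q$.
\end{defn}

\begin{defn}
Write $p(\partial S)$ for the outer Minkowski content of a Borel set $S$. The \emph{Cheeger} and \emph{log-Cheeger constants} are
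\[
\psi_p=\inf_{0<p(S)\le1/2}\frac{p(\partial S)}{p(S)},\qquad
\kappa_p=\inf_{0<p(S)\le1/2}\frac{p(\partial S)}{p(S)\sqrt{\log(1/p(S))}} .
\]
\end{defn}

A density is \emph{isotropic} if it has mean zero and identity covariance. The letters $c,C$ and the symbols $\lesssim$, $O(\cdot)$ refer to positive universal constants.

The problem of estimating $\rho_p$ arose in the work of Frieze and Kannan on sampling \cite{FK}. For an isotropic logconcave density with support of diameter $D$, Kannan, Lov\'asz and Montenegro \cite{KLM} obtained $\rho_p\gtrsim1/D^2$. Lee and Vempala found the correct order, using Eldan's stochastic localization \cite{Eld13}.

\begin{thm}[\cite{LV}]\label{thm:LV}
If $p$ is isotropic and logconcave and its support has diameter $D$, then $\rho_p\gtrsim 1/D$ and $\kappa_p\gtrsim1/\sqrt D$.
\end{thm}

Kook and Vempala \cite{KV} gave a version for general covariance. Two related conjectures were settled in 2026. The first is the conjecture of Kannan, Lov\'asz and Simonovits (KLS), for which Klartag \cite{Kla} had earlier obtained a bound within a factor $\sqrt{\log n}$.

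\begin{thm}[\cite{BKL}; see also \cite{BK,SZ}]\label{thm:KLS}
If $p$ is logconcave with covariance $A$, then $\psi_p\gtrsim\|A\|_{\op}^{-1/2}$, and $\Var_p(f)\lesssim\|A\|_{\op}\,\E_p|\nabla f|^2$ for all locally Lipschitz $f$.
\end{thm}

The second is its log-Sobolev analogue, proposed by Bizeul \cite{Biz}. It implies Theorem \ref{thm:LV} and is the strongest general bound on $\rho_p$ that we know of.

\begin{thm}[\cite{OAI}]\label{thm:OAI}
If $p$ is centered and logconcave, and $\E_p\exp((e\cdot x)^2/a^2)\le2$ for every unit vector $e$, then $\rho_p\gtrsim1/a^2$.
\end{thm}

Thus one-dimensional marginals determine $\rho_p$ and $\kappa_p$ up to a constant factor. Theorem \ref{thm:OAI} is proved by contradiction and does not give the value of that factor. It leaves open whether a nonlinear test function, or a curved cut, can be a fixed factor better than every linear one. It also leaves open the best constants in Theorem \ref{thm:LV}.

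\subsection{Results}

We compare $\rho_p$ and $\kappa_p$ with the values given by linear tests.

\begin{defn}
Let $\Lambda_p(\theta)=\log\E_p e^{\theta\cdot x}$, and let $p^\theta=e^{\theta\cdot x-\Lambda_p(\theta)}p$ be the \emph{tilt} of $p$ by $\theta$. The \emph{tilt constant} is
\[
\lambda_p=\inf_{\theta\ne0}\frac{I(p^\theta|p)}{2H(p^\theta|p)}
=\inf_{\theta\neq0}\frac{|\theta|^2}{2(\theta\cdot\nabla\Lambda_p(\theta)-\Lambda_p(\theta))},
\]
with $\lambda_p=0$ if $\Lambda_p$ is not finite everywhere. The \emph{halfspace constant} $\bar\kappa_p$ is defined like $\kappa_p$, with the infimum restricted to halfspaces.
\end{defn}

Both quantities depend only on the one-dimensional marginals of $p$. Here is the main result.

\begin{thm}\label{thm:main}
For every logconcave density $p$ in $\R^n$ with covariance $A$, and every $0<\eps\le1$,
\[
\frac1{\lambda_p}\le\frac1{\rho_p}\le\frac{1+\eps}{\lambda_p}+C\eps^{-21}\|A\|_{\op}\log^2(en).
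\]
\end{thm}

In this notation Theorem \ref{thm:OAI} reads $\rho_p\gtrsim\lambda_p$. Optimizing over $\eps$ and combining the two theorems gives
\[
1\le\frac{\lambda_p}{\rho_p}\le1+C\min\Big\{1,\ \big(\lambda_p\|A\|_{\op}\log^2(en)\big)^{1/22}\Big\}.
\]
One always has $\lambda_p\|A\|_{\op}\le1$. Our theorem replaces the universal factor by $1+o(1)$ once this product is $o(1/\log^2(en))$. In the remaining logarithmic window it adds nothing to Theorem \ref{thm:OAI}. An additive term of order $\|A\|_{\op}$ is necessary (Section \ref{sec:tight}). We do not know whether the factor $\log^2(en)$ can be removed, and we have not tried to optimize the exponent $21$.

The isoperimetric form of the theorem says that hyperplane cuts are asymptotically optimal.

\begin{thm}\label{thm:cuts}
Under the same assumptions,
\[
\frac1{\bar\kappa_p^2}\le\frac1{\kappa_p^2}\le\frac{1+\eps}{\bar\kappa_p^2}+C\eps^{-21}\|A\|_{\op}\log^2(en).
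\]
Moreover, if one of the four numbers $\rho_p$, $\lambda_p$, $\kappa_p^2/2$, $\bar\kappa_p^2/2$ is positive and $o(1/(\|A\|_{\op}\log^2(en)))$, then the ratio of any two of them is $1+o(1)$.
\end{thm}

These theorems reduce extremal problems for $\rho_p$ and $\kappa_p$ to problems on the line. In this way we get the sharp form of Theorem \ref{thm:LV}. Let $\alpha_*=1-e^{-1/2}$ and
\[
\Phi(\alpha)=2(1-\alpha)^2\log\frac1{1-\alpha}\quad(0\le\alpha\le\alpha_*),\qquad \Phi(\alpha)=\frac1e\quad(\alpha\ge\alpha_*).
\]

\begin{thm}\label{thm:diam}
Let $p$ be an isotropic logconcave density in $\R^n$ supported in $\{|x|\le D\}$; for instance, its support may have diameter at most $D$. Then
\[
\rho_p\ge\frac{1-O(D^{-1/23})}{2D}\qquad\text{and}\qquad\kappa_p\ge\frac{1-O(D^{-1/23})}{\sqrt D}.
\]
If $p$ is uniform on a convex body and $M=n\Phi(D/n)$, then
\[
\min\Big\{\rho_p,\frac{\kappa_p^2}2\Big\}\ge\frac{1-O(M^{-1/23})}{M}.
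\]
In particular, $\rho_p\ge(e-o(1))/n$ for every isotropic convex body.
\end{thm}

All of these bounds are asymptotically attained when $D/\sqrt n\to\infty$ (Lemma \ref{lem:tight}). For convex bodies the examples are truncated cones, which Lee and Vempala used to show that the order $1/D$ is correct.

The number $\lambda_p$ is the Polyak--\L ojasiewicz constant of the Legendre transform of $\Lambda_p$. Constants of this type are known to govern log-Sobolev inequalities in the low-temperature limit \cite{CS} and in mean-field limits \cite{BBD,DGR}. Those results concern a family of measures built from a fixed potential. Theorem \ref{thm:main} assumes no such structure.

\section{Approach: Decomposition into heat kernels}\label{sec:approach}

A density is a tilt exactly when its score is constant. So we look for a near-extremizer of the log-Sobolev inequality whose score is almost constant. An arbitrary near-extremizer need not be of this kind, since it could be a mixture of tilts in different directions. We separate such a mixture by running the Langevin diffusion and conditioning on its starting point. This is done after Gaussian smoothing. We write $\gamma_\Sigma$ for the centered Gaussian density with covariance $\Sigma$, and we identify measures with their densities.

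\begin{defn}\label{def:mu}
Let $p_0=e^{-V_0}$ be isotropic, with $V_0$ smooth, convex and of bounded Hessian. For $s>0$ put
\[
\mu=e^{-U}=p_0*\gamma_{s\Id},\qquad \xi_y(x)=p_0(x)\,\gamma_{s\Id}(y-x)\,e^{U(y)}.
\]
Let $a(y)$ and $A(y)$ be the mean and covariance of the logconcave density $\xi_y$. The \emph{number of flat directions} $N(y)$ is the number of eigenvalues of $A(y)$ larger than $s/2$.
\end{defn}

The function $U$ is convex, and differentiating the convolution gives
\begin{equation}\label{eq:U}
\nabla U(y)=\frac{y-a(y)}s,\qquad 0\preceq\nabla^2U(y)=\frac{\Id}s-\frac{A(y)}{s^2}\preceq\frac{\Id}{s}.
\end{equation}
Hence $N(y)$ counts the eigenvalues of $\nabla^2U(y)$ below $1/(2s)$. The diffusion is
\[
dY_t=-\nabla U(Y_t)\,dt+\sqrt2\,dW_t .
\]
Its generator is $L=\Delta-\nabla U\cdot\nabla$ and its semigroup is $P_t$. Given $Y_0=y$, the law of $Y_t$ is the \emph{heat kernel} $\eta_t^y=k_t(y,\cdot)\mu$. If $Y_0\sim\nu$, the law of $Y_t$ is the mixture $\nu_t=\int\eta_t^y\,\nu(dy)$.

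Fix a near-extremizer $\nu$ and a time $T$ that is a small multiple of $1/\rho_\mu$. The argument has four steps.
\begin{enumerate}
\item Each flat direction costs about $\sqrt s$ units of entropy. So a point drawn from $\nu$ has far fewer than $H(\nu|\mu)$ flat directions on average (Lemma \ref{lem:flat}).
\item In all other directions the diffusion forgets its starting point in time about $s\log n$. It follows that the heat kernels have, on average, hardly more Fisher information than $\nu$ (Lemmas \ref{lem:start} and \ref{lem:swap}). They are therefore near-extremizers too.
\item A heat kernel has Poincar\'e constant $O(T)$, which is much less than $1/\rho_\mu$. For a near-extremizer this forces the score to be almost constant (Lemma \ref{lem:piece}).
\item A near-extremizer with almost constant score yields a near-extremal tilt (Lemma \ref{lem:tilt}).
\end{enumerate}

Several of the ideas have been used before. Smoothing the measure and studying the score of an extremizer is also how \cite{OAI} begins, though we use neither its theorem nor the rest of its proof. Step 1 relies on the remainder term in Talagrand's transport argument \cite{Tal,CE}, and on the covariance bound of \cite{LV}. In Step 3, the combination of a Poincar\'e inequality with the dissipation of Fisher information follows Fathi, Indrei and Ledoux \cite{FIL}. Decompositions into approximate tilts were developed for Gaussian and product measures in \cite{Eld18,ELS}.

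\section{Preliminaries}

\subsection{Entropy and transport}

Since $H(p^{u\theta}|p)=u\theta\cdot\nabla\Lambda_p(u\theta)-\Lambda_p(u\theta)$, whenever $\lambda_p>0$ we have Herbst's differential inequality
\begin{equation}\label{eq:herbst}
\frac d{du}\,\frac{\Lambda_p(u\theta)}u\le\frac{|\theta|^2}{2\lambda_p}\qquad(u>0).
\end{equation}
We write $\Ent_\mu(g^2)=\E_\mu g^2\log g^2-\E_\mu g^2\log\E_\mu g^2$, and $W_2$ for the quadratic Wasserstein distance.

\begin{lem}[Rothaus \cite{Rot}]\label{lem:rothaus}
For $g\in L^2(\mu)$, $\ \Ent_\mu(g^2)\le\Ent_\mu((g-\E_\mu g)^2)+2\Var_\mu(g)$.
\end{lem}

\begin{thm}[Otto--Villani \cite{OV}]\label{thm:OV}
Let $\xi$ be a smooth positive logconcave density, and let $\eta$ be a density with finite second moment. Then
\[
\rho_\xi W_2(\eta,\xi)^2\le2H(\eta|\xi)\qquad\text{and}\qquad H(\eta|\xi)\le W_2(\eta,\xi)\sqrt{I(\eta|\xi)}.
\]
\end{thm}

The next identity is standard \cite{Tal,CE}; we include its short derivation. Put
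\[
B_V(x',x)=V(x')-V(x)-\nabla V(x)\cdot(x'-x),\qquad\omega(t)=t-1-\log t\ge0,\qquad\ent(\xi)=-\int\xi\log\xi .
\]

\begin{lem}\label{lem:knothe}
Let $\xi=e^{-V}$ be a density with $V$ smooth, convex and of bounded Hessian. Let $\xi'$ be a positive density with finite second moment and $H(\xi'|\xi)<\infty$. Let $R$ be the Knothe map from $\xi$ to $\xi'$ in any orthonormal basis. Then
\[
H(\xi'|\xi)=\E_\xi B_V(R(x),x)+\sum_{i=1}^n\E_\xi\,\omega(\partial_iR_i).
\]
If $\xi'$ is logconcave too, and $\xi_{(m)},\xi'_{(m)}$ are the marginals on the first $m$ coordinates, then
\[
\sum_{i\le m}\E_\xi\log\partial_iR_i=\ent(\xi'_{(m)})-\ent(\xi_{(m)}).
\]
\end{lem}

\begin{proof}
The component $R_i$ depends on $x_1,\dots,x_i$. As a function of $x_i$ it is the increasing map between two positive conditional densities, so it is locally absolutely continuous. Multiplying the one-dimensional change of variables formulas gives $\xi_{(m)}=\xi'_{(m)}(R_1,\dots,R_m)\prod_{i\le m}\partial_iR_i$ almost everywhere. For $m=n$ this reads
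\[
\log\frac{\xi'}{\xi}(R(x))=B_V(R(x),x)+\sum_i\omega(\partial_iR_i)+\sum_i\big[(R_i-x_i)\partial_iV-(\partial_iR_i-1)\big].
\]
Each bracket has mean zero, by integration by parts in $x_i$. Indeed, $R_i-x_i$ and $\partial_iV$ are in $L^2(\xi)$, so on almost every line the boundary terms vanish along suitable sequences, and $\partial_iR_i\ge0$ permits monotone convergence. This proves the first formula and shows that $\log\partial_iR_i$ is integrable. For the second formula, take the expected logarithm of the change of variables formula.
\end{proof}

\subsection{The Langevin diffusion}

Let $\mu=e^{-U}$ with $U$ smooth, convex and of bounded Hessian. Then $P_t$ is self-adjoint on $L^2(\mu)$, and $C_c^\infty$ is dense in $H^1(\mu)$. The kernel $k_t(y,z)$ is smooth, positive and symmetric, and $\partial_tk=L_yk=L_zk$. The following facts can be found in \cite{BGL}; part (d) is due to Bakry and Ledoux \cite{BL}.

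\begin{lem}\label{lem:diff}
\begin{enumerate}
\item[(a)] For $g\in C_c^\infty$ we have $|\nabla P_tg|\le P_t|\nabla g|$ and
\[
2t|\nabla P_tg|^2\le P_t(g^2)-(P_tg)^2\le2tP_t|\nabla g|^2 .
\]
In particular, $\Var_{\eta_t^y}(g)\le2t\,\E_{\eta^y_t}|\nabla g|^2$ for all smooth $g\in L^2(\eta_t^y)$.
\item[(b)] If $\nu=f\mu$ has finite relative entropy and Fisher information, then $\nu_t=(P_tf)\mu$ satisfies
\[
H(\nu_t|\mu)=H(\nu|\mu)-\int_0^tI(\nu_u|\mu)\,du,\qquad
I(\nu_t|\mu)+2\int_0^t\E_{\nu_u}\|\nabla^2\log P_uf\|_{\HS}^2\,du\le I(\nu|\mu).
\]
\item[(c)] $\|P_tf\|_{L^{q}(\mu)}\le\|f\|_{L^{q_0}(\mu)}$ if $q_0>1$ and $q-1=e^{2\rho_\mu t}(q_0-1)$.
\item[(d)] Let $\mathcal G$ be the Gaussian isoperimetric function, so that $\mathcal G(u)$ is the standard normal density at its $u$-quantile. For every Borel set $S$, $\ \int\mathcal G(P_t1_S)\,d\mu\le\sqrt{2t}\,\mu(\partial S)$.
\end{enumerate}
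\end{lem}

The inequality in (b) is the Bakry--\'Emery formula for the derivative of Fisher information, with the nonnegative term in $\nabla^2U$ dropped. It passes from regular $f$ to the stated class by approximating $\sqrt f$ in $H^1(\mu)$ and using Fatou's lemma. Part (d) is the integrated form of the local inequality $\mathcal G(P_tf)\le P_t\sqrt{\mathcal G(f)^2+2t|\nabla f|^2}$.

\subsection{Logconcave densities}

\begin{thm}\label{thm:lc}
Let $\xi$ be a logconcave density in $\R^m$ with covariance $\Sigma$.
\begin{enumerate}
\item[(a)] (Slicing \cite{KL25}) $\sup\xi\le C^m/\sqrt{\det\Sigma}$. Hence $\ent(\xi)\ge\frac12\log\det\Sigma-Cm$.
\item[(b)] (\cite[Theorem 1.2]{KP}) For $s>0$, some $1$-Lipschitz map pushes $\xi*\gamma_{s\Id}$ forward to $\xi$.
\item[(c)] (\cite[Theorem 1.3]{Bob}) If $\E_\xi e^{r|x|^2}<\infty$ for some $r>0$, then $\rho_\xi>0$.
\item[(d)] (\cite{BuE}) If $m=1$ and $\xi$ is centered, then $|\E_\xi x^3|\le2(\E_\xi x^2)^{3/2}$.
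\item[(e)] (Nguyen and Wang; see \cite{FMW}) $\Var_\xi(\log\xi)\le m$.
\end{enumerate}
\end{thm}

We also use the classical facts that $\ent(\xi)\le\frac12\log\det(2\pi e\Sigma)$, and that both $1/\rho$ and the Poincar\'e constant are subadditive under convolution.

For $y\sim\mu$, the random density $\xi_y$ has the law of the stochastic localization of $p_0$ at time $1/s$ (see \cite{KP}). The covariance estimate for that process therefore takes the following form.

\begin{lem}[{\cite[Section 4.1]{LV}, \cite[Lemma 5.2]{KL22}}]\label{lem:cov}
In Definition \ref{def:mu}, if $s\ge C\log(en)$, then
\[
\mu\{y:\|A(y)\|_{\op}\ge2\}\le2e^{-cs}.
\]
\end{lem}

In \cite{LV} this is stated for $s\ge Ckn^{1/k}$, assuming that $\psi_p\gtrsim(\mathrm{Tr}A^k)^{-1/2k}$ for all logconcave $p$. Theorem \ref{thm:KLS} supplies that assumption uniformly in $k$, and we have taken $k=\lceil\log(en)\rceil$.

\section{Main proof}

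Theorem \ref{thm:main} will follow from this statement about the smoothed measure.

\begin{thm}\label{thm:smooth}
There is a universal $C_0\ge1$ with the following property. Let $0<\delta\le1/50$ and $s=C_0(\delta^{-4}+\log(en))$. Let $\mu$ be as in Definition \ref{def:mu}, and put $K=1/\rho_\mu$. If
\begin{equation}\label{eq:large}
2\delta^{-1}s\log(en/\delta^2)\le K<\infty,
\end{equation}
then $1/\lambda_\mu\ge(1-13\delta^{1/4})K$.
\end{thm}

We keep this notation through Section \ref{sec:const}, and abbreviate $H(\cdot)=H(\cdot|\mu)$ and $I(\cdot)=I(\cdot|\mu)$.

\subsection{Bounding the number of flat directions}

\begin{lem}\label{lem:flat}
If $s\ge C\log(en)$, then every positive density $\nu$ with finite second moment satisfies
\[
\E_\nu N\le\frac{C_1}{\sqrt s}\,H(\nu)+2ne^{-cs},
\]
where $C_1$ is universal.
\end{lem}

\begin{proof}
We first prove a pointwise bound:
\begin{equation}\label{eq:pointwise}
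\|A(y)\|_{\op}\le2\quad\Longrightarrow\quad B_U(y',y)\ge c\sqrt s\,N(y')\quad\text{for all }y'.
\end{equation}
Let $m=N(y')$. Since $B_U\ge0$, we may assume $m\ge1$. Put $w=y'-y$ and $d=a(y')-a(y)$. The definition of $\xi_y$ and \eqref{eq:U} give
\begin{align}
H(\xi_{y'}|\xi_y)&=U(y')-U(y)+\frac{(a(y')-y)\cdot w}s-\frac{|w|^2}{2s}\notag\\
&=B_U(y',y)+\frac{d\cdot w}s-\frac{|w|^2}{2s}\ \le\ B_U(y',y)+\frac{|d|^2}{2s}.\label{eq:upper}
\end{align}

For a lower bound, choose an orthonormal basis whose first $m$ vectors are eigenvectors of $A(y')$ with eigenvalues above $s/2$. Let $R$ be the Knothe map from $\xi_y$ to $\xi_{y'}$. The potential $V=-\log\xi_y$ has Hessian at least $\Id/s$, so
\[
\E_{\xi_y}B_V(R(x),x)\ge\frac{\E_{\xi_y}|R(x)-x|^2}{2s}\ge\frac{|d|^2}{2s}.
\]
Comparing Lemma \ref{lem:knothe} with \eqref{eq:upper}, we get
\[
B_U(y',y)\ge\sum_{i\le m}\E_{\xi_y}\omega(\partial_iR_i).
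\]
On the first $m$ coordinates, $\xi_{y'}$ has covariance at least $(s/2)\Id$ and $\xi_y$ has covariance at most $2\,\Id$. By Lemma \ref{lem:knothe} and Theorem \ref{thm:lc}(a),
\[
\frac1m\sum_{i\le m}\E_{\xi_y}\log\partial_iR_i\ge\frac12\log\frac s2-C-\frac12\log(4\pi e)=\log(c'\sqrt s).
\]
The function $u\mapsto\omega(e^u)$ is convex, and it is increasing for $u\ge0$. Since $s$ exceeds a large constant, Jensen's inequality gives $B_U(y',y)\ge m\,\omega(c'\sqrt s)\ge cm\sqrt s$. This is \eqref{eq:pointwise}.

Now assume $H(\nu)<\infty$ and apply Lemma \ref{lem:knothe} to $\mu$ and $\nu$. It gives a coupling $y\sim\mu$, $y'\sim\nu$ with $\E B_U(y',y)\le H(\nu)$. Use \eqref{eq:pointwise} when $\|A(y)\|_{\op}\le2$. Otherwise use $N\le n$ and Lemma \ref{lem:cov}.
\end{proof}

\subsection{Bounding the Fisher information of the heat kernels}

We measure the dependence of $\eta_t^y$ on its starting point by
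\[
F_t(y)=\int\frac{|\nabla_yk_t(y,z)|^2}{k_t(y,z)}\,\mu(dz).
\]
The flat directions move with the diffusion. By following volumes instead of single vectors, we only need to know how many there are.

\begin{lem}\label{lem:start}
Let $T>0$ and $\bar N=\frac1T\int_0^TN(Y_t)\,dt$. Then
\[
F_{2T}(y)\le\frac{2\,\E[\bar N\mid Y_0=y]+ne^{-T/2s}}{2T}.
\]
\end{lem}

\begin{proof}
For a fixed Brownian path, the Jacobian $J_t=\partial Y_t/\partial y$ solves $\dot J_t=-\nabla^2U(Y_t)J_t$ with $J_0=\Id$. By convexity of $U$, the singular values $\sigma_1\ge\dots\ge\sigma_n$ of $J_T$ are at most $1$.

The exterior power satisfies $\frac d{dt}\wedge^mJ_t=-Q_t\,(\wedge^mJ_t)$, where $Q_t$ is symmetric and its least eigenvalue is the sum of the $m$ smallest eigenvalues of $\nabla^2U(Y_t)$. This sum is at least $(m-N(Y_t))/(2s)$. Therefore
\[
\sigma_m^m\le\sigma_1\cdots\sigma_m=\|\wedge^mJ_T\|_{\op}\le\exp\Big(-\frac{(m-\bar N)T}{2s}\Big).
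\]
So $\sigma_m\le e^{-T/4s}$ whenever $m\ge2\bar N$. At most $2\bar N$ indices $m\ge1$ remain, and hence
\begin{equation}\label{eq:J}
\|J_T\|_{\HS}^2\le2\bar N+ne^{-T/2s}.
\end{equation}

For $g\in C_c^\infty$ we have $\partial_iP_{2T}g(y)=\E[J_Te_i\cdot(\nabla P_Tg)(Y_T)]$. By Cauchy--Schwarz and Lemma \ref{lem:diff}(a),
\[
\Big(\int g\,\partial_{y_i}k_{2T}(y,\cdot)\,d\mu\Big)^2\le\frac{\E|J_Te_i|^2}{2T}\int g^2\,k_{2T}(y,\cdot)\,d\mu .
\]
Taking the supremum over $g$ gives $\int(\partial_{y_i}k_{2T})^2/k_{2T}\,d\mu\le\E|J_Te_i|^2/(2T)$. Sum over $i$ and use \eqref{eq:J}.
\end{proof}

The quantity $I(\eta_t^y)$ involves the gradient of the kernel in its other variable. The equation $L_yk=L_zk$ lets us pass from one to the other.

\begin{lem}\label{lem:swap}
Let $\nu=g^2\mu$ be a probability measure with $g\in C_c^\infty$. For every $t>0$,
\[
\int I(\eta_t^y)\,\nu(dy)\le I(\nu)+2\,\E_\nu F_t .
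\]
\end{lem}

\begin{proof}
Write $k=k_t$. Let $\beta$ be a smooth truncation of the logarithm: $\beta'$ has compact support in $(0,\infty)$ and $0\le\beta'(u)\le1/u$. Put
\[
Z(y)=\int\beta'(k)|\nabla_zk|^2\,\mu(dz),\qquad Z=\E_\nu Z(y).
\]
We have $k_t(y,\cdot)=P_{t/2}k_{t/2}(y,\cdot)$ and $\|k_{t/2}(y,\cdot)\|_{L^2(\mu)}^2=k_t(y,y)$. By the spectral theorem, $k(y,\cdot)$ lies in the domain of $L$, with graph norm locally bounded in $y$. In particular $Z<\infty$. Also $\int|\nabla_yk|\,\mu(dz)\le F_t(y)^{1/2}$, which is bounded by Lemma \ref{lem:start}. These bounds justify the integrations below.

Multiply $L_zk=L_yk$ by $g(y)^2\beta(k)$ and integrate against $\mu\otimes\mu$. Integrating by parts, in $z$ on the left and in $y$ on the right, gives
\begin{equation}\label{eq:parts}
Z=\iint g(y)^2\beta'(k)|\nabla_yk|^2\,d\mu\,d\mu+2\int g\,\nabla g\cdot G\,d\mu,\qquad G(y)=\int\beta(k)\nabla_yk\,\mu(dz).
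\end{equation}
The first term is at most $\E_\nu F_t$.

For the second term, Lemma \ref{lem:diff}(a) says that $|\int\varphi\,\nabla_yk\,\mu(dz)|\le\int|\nabla\varphi|\,k\,\mu(dz)$ for $\varphi\in C_c^\infty$. By cutoff this holds for every bounded smooth $\varphi$. Fix $y$ and take $\varphi=\beta(k(y,\cdot))$. Then
\[
|G(y)|\le\int\beta'(k)|\nabla_zk|\,k\,\mu(dz)\le Z(y)^{1/2}\Big(\int\beta'(k)k^2\,\mu(dz)\Big)^{1/2}\le Z(y)^{1/2}.
\]
So the second term in \eqref{eq:parts} is at most $\sqrt{I(\nu)Z}\le(I(\nu)+Z)/2$. This gives $Z\le I(\nu)+2\E_\nu F_t$. Let $\beta'(u)$ increase to $1/u$ and apply monotone convergence.
\end{proof}

\subsection{Finding a near-extremizer with almost constant score}

We now fix $C_0$ so large that Lemma \ref{lem:flat} applies, that
\begin{equation}\label{eq:s}
\frac{2C_1}{\sqrt s}+4ne^{-cs}\le\delta^2,
\end{equation}
and that $p_0$ has Poincar\'e constant at most $s$ (Theorem \ref{thm:KLS}). Then $\mu$ has Poincar\'e constant at most $2s$.

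\begin{lem}\label{lem:piece}
Assume \eqref{eq:large}. There is a probability measure $\eta=e^\phi\mu$ with $\phi$ smooth, with finite second moment and with $0<I(\eta)<\infty$, such that
\[
\frac{2H(\eta)}K\ge(1-40\delta)I(\eta)\qquad\text{and}\qquad\E_\eta|\nabla\phi-\E_\eta\nabla\phi|^2\le40\delta\,I(\eta).
\]
\end{lem}

\begin{proof}
We first find a probability measure $\nu=g^2\mu$, with $g\in C_c^\infty$, such that
\begin{equation}\label{eq:nu}
H(\nu)\ge1\qquad\text{and}\qquad\frac{2H(\nu)}K\ge(1-\delta)I(\nu).
\end{equation}
If there were none, then $\Ent_\mu(g^2)\le2(1-\delta)K\,\E_\mu|\nabla g|^2+\E_\mu g^2$ would hold on $C_c^\infty$, and so on $H^1(\mu)$. Lemma \ref{lem:rothaus} would then give
\[
\Ent_\mu(g^2)\le2(1-\delta)K\,\E_\mu|\nabla g|^2+3\Var_\mu(g)\le2\big((1-\delta)K+3s\big)\E_\mu|\nabla g|^2 .
\]
This means $\delta K\le3s$, contrary to \eqref{eq:large}.

Let $T=\delta K$, and put
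\[
\bar H(t)=\int H(\eta_t^y)\,\nu(dy),\qquad\bar I(t)=\int I(\eta_t^y)\,\nu(dy).
\]
For $t>0$ the measure $\nu_t$ has a positive bounded density relative to $\mu$, and $H(\nu_t)\le H(\nu)$. Apply Lemmas \ref{lem:swap} and \ref{lem:start}, and then Lemma \ref{lem:flat} to each $\nu_t$:
\[
\bar I(2T)\le I(\nu)+\frac1T\Big(\frac{2C_1}{\sqrt s}H(\nu)+4ne^{-cs}+ne^{-T/2s}\Big).
\]
By \eqref{eq:large}, $ne^{-T/2s}\le\delta^2$. Together with \eqref{eq:s} and $H(\nu)\ge1$, this bounds the parenthesis by $2\delta^2H(\nu)$. Since $2H(\nu)\le KI(\nu)$, we get $\bar I(2T)\le(1+\delta)I(\nu)$.

In the other direction, convexity of entropy and Lemma \ref{lem:diff}(b) give $\bar H(t)\ge H(\nu_t)\ge H(\nu)-tI(\nu)$. Now use \eqref{eq:nu}, the log-Sobolev inequality for each $\eta_t^y$, and the fact that $\bar I$ is nonincreasing. We obtain
\begin{equation}\label{eq:sandwich}
(1-7\delta)I(\nu)\le\frac{2\bar H(t)}K\le\bar I(t)\le(1+\delta)I(\nu)\qquad(2T\le t\le3T).
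\end{equation}

Thus $\bar I$ drops by at most $8\delta I(\nu)$ on $[2T,3T]$. Let $\phi_t^y=\log k_t(y,\cdot)$. Apply Lemma \ref{lem:diff}(b) to each $\eta_{2T}^y$ and average over $y$. It follows that for some $t\in[2T,3T]$,
\[
\int\E_{\eta_t^y}\|\nabla^2\phi_t^y\|_{\HS}^2\,\nu(dy)\le\frac{4\delta I(\nu)}T .
\]
Fix this $t$, and let $v(y)=\E_{\eta_t^y}|\nabla\phi_t^y-\E_{\eta_t^y}\nabla\phi_t^y|^2$. The measure $\eta_t^y$ has Poincar\'e constant at most $2t\le6T$, so $\E_\nu v\le24\delta I(\nu)$. With \eqref{eq:sandwich} and $\delta\le1/50$ this gives
\[
\int\Big[v(y)+\Big(I(\eta_t^y)-\frac{2H(\eta_t^y)}K\Big)\Big]\nu(dy)\le32\delta I(\nu)<40\delta\,\bar I(t).
\]
Hence there is a $y$ with $I(\eta_t^y)<\infty$ at which the integrand is strictly less than $40\delta I(\eta_t^y)$. Both summands of the integrand are nonnegative, so $\eta=\eta_t^y$ has the required properties. Its second moment is finite because the drift is Lipschitz.
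\end{proof}

\subsection{The case of almost constant score}\label{sec:const}

\begin{lem}\label{lem:tilt}
Let $K<\infty$ and $0<r<1$. Suppose $\eta$ satisfies the conclusion of Lemma \ref{lem:piece} with $r^4$ in place of $40\delta$. Then $1/\lambda_\mu\ge(1-5r)K$.
\end{lem}

\begin{proof}
Since $K<\infty$, all tilts of $\mu$ exist and $\lambda_\mu\ge1/K$. Let $\theta=\E_\eta\nabla\phi$. Then
\[
I(\mu^\theta)=|\theta|^2\le I(\eta),\qquad I(\eta|\mu^\theta)=\E_\eta|\nabla\phi-\theta|^2\le r^4I(\eta).
\]
By Theorem \ref{thm:OV} and the log-Sobolev inequality, both $W_2(\eta,\mu)$ and $W_2(\mu^\theta,\mu)$ are at most $K\sqrt{I(\eta)}$. The tilt $\mu^\theta$ is logconcave, so the second part of Theorem \ref{thm:OV} gives
\begin{equation}\label{eq:close}
H(\eta|\mu^\theta)\le2r^2K\,I(\eta).
\end{equation}

For every $u$ we have $H(\eta|\mu^{u\theta})=H(\eta)-u\,\theta\cdot\E_\eta x+\Lambda_\mu(u\theta)$. Eliminating the linear term between $u=1$ and $u=1+r$, we find
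\[
rH(\eta)=(1+r)H(\eta|\mu^\theta)-H(\eta|\mu^{(1+r)\theta})+(1+r)\Big[\frac{\Lambda_\mu((1+r)\theta)}{1+r}-\Lambda_\mu(\theta)\Big].
\]
Relative entropy is nonnegative, and the bracket is at most $r|\theta|^2/(2\lambda_\mu)$ by \eqref{eq:herbst}. Using \eqref{eq:close} and the assumed lower bound on $H(\eta)$,
\[
(1-r^4)K\le\frac{2H(\eta)}{I(\eta)}\le(1+r)\Big(4rK+\frac1{\lambda_\mu}\Big).
\]
The lemma follows because $(1-r^4)/(1+r)\ge1-r$.
\end{proof}

Lemmas \ref{lem:piece} and \ref{lem:tilt}, with $r=(40\delta)^{1/4}$, prove Theorem \ref{thm:smooth}.

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $\rho_p>0$, then $p$ has subgaussian tails, and testing the inequality on tilts gives $\rho_p\le\lambda_p$. This is the first inequality.

For the second we may assume $\lambda_p>0$. All terms scale in the same way under dilations, so we may also assume that $p$ is centered and $\|A\|_{\op}=1/2$. Take $\delta=c\eps^4$, with $c$ so small that $\delta\le1/50$ and $1-13\delta^{1/4}\ge(1+\eps/3)^{-1}$. Let $s$ be as in Theorem \ref{thm:smooth}; then $1/s\le\eps/3$.

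The density $p_0=p*\gamma_{\Id-A}$ is isotropic, and its potential is smooth with Hessian between $0$ and $2\,\Id$. The corresponding measure is $\mu=p*\gamma_\Sigma$, where $\Sigma=(s+1)\Id-A$ has eigenvalues in $[s,s+1]$. We claim that
\begin{equation}\label{eq:transfer}
\frac1{\lambda_\mu}\le\frac1{\lambda_p}+s+1,\qquad\frac1{\rho_p}\le\Big(1+\frac1s\Big)\frac1{\rho_\mu}.
\end{equation}
The first holds because $\Lambda_\mu(\theta)=\Lambda_p(\theta)+\theta\cdot\Sigma\theta/2$. For the second, apply Theorem \ref{thm:lc}(b) after the change of variables $\Sigma^{-1/2}$. This gives a map from $\mu$ to $p$ whose squared Lipschitz constant is at most $(s+1)/s$.

By \eqref{eq:herbst}, $\Lambda_\mu(\theta)\le|\theta|^2/(2\lambda_\mu)$. So $K=1/\rho_\mu$ is finite by Theorem \ref{thm:lc}(c). Either the lower bound in \eqref{eq:large} fails or Theorem \ref{thm:smooth} applies. In both cases
\[
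K\le\frac{1+\eps/3}{\lambda_\mu}+2\delta^{-1}s\log(en/\delta^2).
\]
The last term is $O(\eps^{-21}\log^2(en))$. Combining this with \eqref{eq:transfer} finishes the proof.
\end{proof}

\section{Consequences for isoperimetry and bounded support}

Let $p$ be centered and logconcave, with $\Lambda_p$ finite everywhere. Fix a unit vector $e$, and write $X=e\cdot x$, $\sigma^2=\Var_p(X)$ and $\Lambda(u)=\Lambda_p(ue)$. For $u>0$ put
\[
h(u)=H(p^{ue}|p)=u\Lambda'(u)-\Lambda(u)=\int_0^uw\Lambda''(w)\,dw .
\]
Then $1/\lambda_p$ is the supremum of $2h(u)/u^2$ over $e$ and $u$. Theorem \ref{thm:lc}(d), applied to the tilts of $X$, gives $((\Lambda'')^{-1/2})'\ge-1$. So $\Lambda''(u)\le\sigma^2/(1-\sigma u)^2$, and
\begin{equation}\label{eq:small}
h(u)\le u\Lambda'(u)\le\frac{\sigma^2u^2}{1-\sigma u}\qquad(0<u<1/\sigma).
\end{equation}

\subsection{Hyperplane cuts}

The first lemma is the semigroup argument of Bakry and Ledoux \cite{BL}, with the constants tracked. See also \cite{Yu} for sharp small-volume asymptotics.

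\begin{lem}\label{lem:kappa}
For $p$ logconcave with covariance $A$ and $0<\eps\le1$,
\[
\frac2{\kappa_p^2}\le\frac{1+\eps}{\rho_p}+C\eps^{-4}\|A\|_{\op}.
\]
\end{lem}

\begin{proof}
Assume $\|A\|_{\op}=1$ and $\rho_p>0$. It is enough to prove the bound for small $\eps$, with $1+O(\eps)$ in place of $1+\eps$. Let $\mu=p*\gamma_{\Id}$. Then $K=1/\rho_\mu\le1/\rho_p+1$, and $\kappa_p\ge\kappa_\mu$ by Theorem \ref{thm:lc}(b).

Let $\mu(S)=e^{-v}\le1/2$. If $v\le\eps^{-4}$, Theorem \ref{thm:KLS} gives $\mu(\partial S)\ge c\eps^2\mu(S)\sqrt v$.

Suppose $v>\eps^{-4}$. Define $t$ by $e^{-2t/K}=1-\eps$, and put $f=P_t1_S$ and $\ell=\eps(1-2\eps)v$. Apply Lemma \ref{lem:diff}(c) with $q=1+\eps$ and $q_0=1+\eps-\eps^2$. Since $q/q_0\ge1+\eps^2(1-\eps)$,
\[
\int_{\{f>e^{-\ell}\}}f\,d\mu\le e^{\eps\ell}\int f^{q}\,d\mu\le e^{\eps\ell}\mu(S)^{q/q_0}\le e^{-\eps^3v}\mu(S)\le\eps\mu(S).
\]
Gaussian tail estimates give $\mathcal G(u)\ge u(\sqrt{2\log(1/u)}-3)$. By Lemma \ref{lem:diff}(d),
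\[
\sqrt{2t}\,\mu(\partial S)\ge(\sqrt{2\ell}-3)(1-\eps)\mu(S).
\]
Here $2t\le K\eps/(1-\eps)$ and $\ell\ge\eps^{-3}/2$. Hence $\mu(\partial S)\ge(1-O(\eps))\sqrt{2/K}\,\mu(S)\sqrt v$. The two cases together prove the lemma.
\end{proof}

\begin{lem}\label{lem:half}
For $p$ logconcave with covariance $A$ and $0<\eps\le1$,
\[
\frac1{\lambda_p}\le\frac{2(1+\eps)^2}{\bar\kappa_p^2}+\frac{24}\eps\|A\|_{\op}.
\]
\end{lem}

\begin{proof}
Assume $p$ is centered and $\bar\kappa_p>0$. Fix $e$, and let $v(z)=-\log\Prob_p(X>z)$ on the interior of the support of $X$. By the definition of $\bar\kappa_p$, we have $v'\ge\bar\kappa_p\sqrt v$ wherever $v\ge\log2$. In particular all marginals have Gaussian tails, so $\Lambda_p$ is finite.

Let $f(z)=e^{uz-\Lambda(u)}$. Markov's inequality gives $\log f\le v$, and so $h(u)\le\E_{p^{ue}}v(X)$. Under $p$ the variable $v(X)$ is standard exponential. Under $p^{ue}$ it therefore has density $w\mapsto f(v^{-1}(w))e^{-w}$. For
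\[
w\ge v_0=\max\{\log2,\ (1+\eps)^2u^2/\bar\kappa_p^2\},
\]
the logarithmic derivative of this density is $u/v'-1\le-\eps/(1+\eps)$. Hence
\[
h(u)\le v_0+\frac{1+\eps}\eps\le\frac{(1+\eps)^2u^2}{\bar\kappa_p^2}+\frac3\eps .
\]
If $\sigma u\ge1/2$, the last term is at most $12\sigma^2u^2/\eps$. If $\sigma u<1/2$, then $h(u)\le2\sigma^2u^2$ by \eqref{eq:small}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cuts}]
Consider the cyclic list
\[
\frac2{\bar\kappa_p^2},\quad\frac2{\kappa_p^2},\quad\frac1{\rho_p},\quad\frac1{\lambda_p},\quad\frac2{\bar\kappa_p^2}.
\]
Each entry is at most $(1+\eps)^2$ times the next, plus $C\eps^{-21}\|A\|_{\op}\log^2(en)$. The four steps are, in order, the inequality $\kappa_p\le\bar\kappa_p$, Lemma \ref{lem:kappa}, Theorem \ref{thm:main} and Lemma \ref{lem:half}. Dividing $\eps$ by a constant gives the first assertion. Letting $\eps\to0$ slowly gives the second.
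\end{proof}

\subsection{The sharp diameter bound}

\begin{proof}[Proof of Theorem \ref{thm:diam}]
Here $\sigma=1$ and $\Lambda'\le D$, so $h(u)\le uD$. Use this for $u\ge D/(D+1)$, and \eqref{eq:small} for smaller $u$. We get $h(u)\le(D+1)u^2$, that is,
\[
1/\lambda_p\le2D+2 .
\]

Now let $p$ be uniform on a convex body. On the body, $\log p^{ue}$ equals $uX$ plus a constant. So Theorem \ref{thm:lc}(e) gives $\Lambda''(u)\le n/u^2$. We use this in two ways. First, define $u_1$ by $1/u_1=1/u+D/n$, so that $u_1D=n(1-u_1/u)$. Then
\[
h(u)\le u_1\Lambda'(u)+\int_{u_1}^u(w-u_1)\frac n{w^2}\,dw\le n\log\frac u{u_1}=n\log\Big(1+\frac{uD}n\Big).
\]
Second, for $0<u_0<1$ and $u\ge u_0$, \eqref{eq:small} gives
\[
h(u)\le\frac{u_0^2}{1-u_0}+n\log\frac u{u_0}.
\]
Put $b=u_0/u\in(0,1]$ and $\alpha=D/n$. The two bounds combine to
\[
\frac{2h(u)}{u^2}\le\frac2{1-u_0}+\frac n{u_0^2}\cdot2b^2\log\frac{\min\{1,b+\alpha\}}b .
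\]
The function $b^2\log(1+\alpha/b)$ is increasing, so the supremum over $b$ may be restricted to $b\ge1-\alpha$. On that range the maximum of $2b^2\log(1/b)$ is $\Phi(\alpha)$. For $u\le u_0$, \eqref{eq:small} gives $2h(u)/u^2\le2/(1-u_0)$ directly. Taking $1-u_0=1/(2+\sqrt M)$, we conclude that
\[
1/\lambda_p\le M+O(1+\sqrt M),\qquad M=n\Phi(D/n).
\]

The same estimate holds for general $p$ with $M=2D$. Since $n=\E_p|x|^2\le D^2$ and $\Phi(\alpha)\gtrsim\min\{\alpha,1\}$, in both cases $M\gtrsim\sqrt n$. Apply Theorem \ref{thm:main} and Lemma \ref{lem:kappa} with $\eps=\min\{1,M^{-1/23}\}$. They show that $1/\rho_p$ and $2/\kappa_p^2$ are at most $M+O(M^{22/23})$. For the last assertion, take $D\ge n$ large enough, so that $M=n/e$.
\end{proof}

\begin{rem}
Theorem \ref{thm:KLS} only saves a logarithm in these arguments. With Klartag's bound \cite{Kla} in its place, Lemma \ref{lem:cov} holds for $s\ge C\log^2(en)$. Theorems \ref{thm:main} and \ref{thm:cuts} then hold with $\log^3(en)$, and Theorem \ref{thm:diam} is unchanged.
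\end{rem}

\section{Optimality of the constants}\label{sec:tight}

\begin{lem}\label{lem:tight}
Suppose $D/\sqrt n\to\infty$.
\begin{enumerate}
\item[(a)] There are isotropic logconcave densities in $\R^n$, with support of diameter at most $D$, for which $\rho_p$ and $\kappa_p^2/2$ are $(1+o(1))/(2D)$.
\item[(b)] If also $n\to\infty$, there are isotropic convex bodies of diameter at most $D$ for which both numbers are $(1+o(1))/(n\Phi(D/n))$.
\end{enumerate}
For the isotropic simplex in $\R^n$, both numbers are $(e+o(1))/n$.
\end{lem}

\begin{proof}
For (a), take the density proportional to $e^{-x_1}$ on $[0,\ell]\times[-\sqrt3,\sqrt3]^{n-1}$. For (b), take $\ell\le\alpha_*n$ and the truncated cone
\[
\Big\{x:\ 0\le x_1\le\ell,\ \ \sum_{i\ge2}x_i^2\le\frac{(n-x_1)^2}n\Big\}.
\]
The first coordinate has density proportional to $e^{-V}$ on $[0,\ell]$, where $V(z)=z$ in (a) and $V(z)=-(n-1)\log(1-z/n)$ in (b).

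As $\ell\to\infty$, dominated convergence shows that the first two moments of $x_1$ tend to those of a standard exponential variable. The covariance matrix is diagonal, and in (b) we have $\E x_2^2=\E(n-x_1)^2/(n(n+1))\to1$. So passing to isotropic position changes lengths by a factor $1+o(1)$, and the diameter becomes at most $(1+o(1))\ell+O(\sqrt n)$. We can therefore choose $\ell=(1-o(1))D$ in (a), and $\ell=(1-o(1))\min\{D,\alpha_*n\}$ in (b).

Let $\eps=\ell^{-1/3}$, and tilt the first coordinate by $u=(1+\eps)V'(\ell)$. On $[0,\ell]$ we have $1/2\le V'\le2$, and the tilted marginal has logarithmic derivative at least $\eps/2$. Shifting by $\eps\ell$ shows that the tilt gives probability at least $1-e^{-\eps^2\ell/2}$ to the event $\{x_1>(1-\eps)\ell\}$.

Since $V$ is convex and $V(0)=0$, it is superadditive. So the same event has probability at most $e^{-V((1-\eps)\ell)}$ before tilting. By the data processing inequality, the relative entropy of the tilt is at least
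\[
(1-e^{-\eps^2\ell/2})V((1-\eps)\ell)-\log2=(1-o(1))V(\ell).
\]
Hence
\[
\frac1{\lambda_p}\ge(1-o(1))\frac{2V(\ell)}{V'(\ell)^2}.
\]
The right side is $(1-o(1))2D$ in (a), and $(1-o(1))n\Phi(D/n)$ in (b).

For the simplex, the marginal in the direction of a vertex has density proportional to $(1-z/n)^{n-1}$ on $[0,n]$, up to a translation and a scaling by $1+o(1)$. The same calculation with $\ell=\alpha_*n$ gives $1/\lambda_p\ge(1-o(1))n/e$.

In all three cases, $\rho_p\le\lambda_p$ and Lemma \ref{lem:half} give the upper bounds on $\rho_p$ and $\kappa_p$. The matching lower bounds are Theorem \ref{thm:diam}.
\end{proof}

Finally, the additive term in Theorem \ref{thm:main} cannot be dropped. For the uniform density on $[-\sqrt3,\sqrt3]^n$, each coordinate has $\Lambda''(u)=u^{-2}-3/\sinh^2(\sqrt3u)\le1$. Therefore $\lambda_p=1$. On the other hand, $\rho_p$ is at most the spectral gap, which is $\pi^2/12<1$.

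\begin{thebibliography}{99}
\small
\bibitem{BGL} D. Bakry, I. Gentil and M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem{BL} D. Bakry and M. Ledoux. L\'evy--Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. \emph{Invent. Math.} 123, 1996.
\bibitem{BK} K. Balasubramanian and S. Kasiviswanathan. A dimension-free bound on the Poincar\'e constant of isotropic log-concave measures. arXiv:2610.07728.
\bibitem{BBD} R. Bauerschmidt, T. Bodineau and B. Dagallier. A criterion on the free energy for log-Sobolev inequalities in mean-field particle systems. arXiv:2503.24372.
\bibitem{Biz} P. Bizeul. On the log-Sobolev constant of log-concave vectors. arXiv:2306.12997.
\bibitem{BKL} P. Bizeul, B. Klartag and J. Lehec. Presenting a proof of the Kannan--Lov\'asz--Simonovits conjecture. arXiv:2610.05474.
\bibitem{Bob} S. Bobkov. Isoperimetric and analytic inequalities for log-concave probability measures. \emph{Ann. Probab.} 27, 1999.
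\bibitem{BuE} S. Bubeck and R. Eldan. The entropic barrier: exponential families, log-concave geometry, and self-concordance. \emph{Math. Oper. Res.} 44, 2019.
\bibitem{CS} S. Chewi and A. Stromme. The ballistic limit of the log-Sobolev constant equals the Polyak--\L ojasiewicz constant. arXiv:2411.11415.
\bibitem{CE} D. Cordero-Erausquin. Transport inequalities for log-concave measures, quantitative forms, and applications. \emph{Canad. J. Math.} 69, 2017.
\bibitem{DGR} M. Delgadino, R. Gvalani and M. Rosenzweig. The mean-field limit of the log Sobolev constant. arXiv:2612.41399.
\bibitem{Eld13} R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.} 23, 2013.
\bibitem{Eld18} R. Eldan. Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. \emph{Geom. Funct. Anal.} 28, 2018.
\bibitem{ELS} R. Eldan, J. Lehec and Y. Shenfeld. Stability of the logarithmic Sobolev inequality via the F\"ollmer process. arXiv:1903.04522.
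\bibitem{FIL} M. Fathi, E. Indrei and M. Ledoux. Quantitative logarithmic Sobolev inequalities and stability estimates. \emph{Discrete Contin. Dyn. Syst.} 36, 2016.
\bibitem{FMW} M. Fradelizi, M. Madiman and L. Wang. Optimal concentration of information content for log-concave densities. In \emph{High Dimensional Probability VII}, 2016.
\bibitem{FK} A. Frieze and R. Kannan. Log-Sobolev inequalities and sampling from log-concave distributions. \emph{Ann. Appl. Probab.} 9, 1999.
\bibitem{KLM} R. Kannan, L. Lov\'asz and R. Montenegro. Blocking conductance and mixing in random walks. \emph{Combin. Probab. Comput.} 15, 2006.
\bibitem{Kla} B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. \emph{Ars Inven. Anal.}, 2023.
\bibitem{KL22} B. Klartag and J. Lehec. Bourgain's slicing problem and KLS isoperimetry up to polylog. \emph{Geom. Funct. Anal.} 32, 2022.
\bibitem{KL25} B. Klartag and J. Lehec. Affirmative resolution of Bourgain's slicing problem using Guan's bound. \emph{Geom. Funct. Anal.} 35, 2025.
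\bibitem{KP} B. Klartag and E. Putterman. Spectral monotonicity under Gaussian convolution. \emph{Ann. Fac. Sci. Toulouse Math.} 32, 2023.
\bibitem{KV} Y. Kook and S. Vempala. Faster logconcave sampling from a cold start in high dimension. arXiv:2505.01937.
\bibitem{LV} Y. T. Lee and S. Vempala. Stochastic localization + Stieltjes barrier = tight bound for log-Sobolev. arXiv:1712.01791.
\bibitem{OAI} OpenAI. A dimension-free logarithmic Sobolev inequality for subgaussian log-concave measures. Preprint, September 2026, github.com/openai/math.
\bibitem{OV} F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{J. Funct. Anal.} 173, 2000.
\bibitem{Rot} O. Rothaus. Analytic inequalities, isoperimetric inequalities and logarithmic Sobolev inequalities. \emph{J. Funct. Anal.} 64, 1985.
\bibitem{SZ} Z. Song and X. Zhang. An $O(1)$ bound for the KLS constant. arXiv:2610.01447v2.
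\bibitem{Tal} M. Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.} 6, 1996.
\bibitem{Yu} L. Yu. Sharp small-volume isoperimetry from log-Sobolev inequalities. arXiv:2609.23537.
\end{thebibliography}

\end{document}
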